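# The optimal constant in the spectral convergence condition for the augmented Lagrangian BB algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian BB algorithm (SPALBB) of Huang, Dai, Orban and Saunders solves a saddle-point system by applying the second Barzilai-Borwein method (BB2) to unsymmetric positive definite (UPD) systems. They prove that BB2 converges for a UPD matrix $A$ if $\gamma(A)<2$. Here $\gamma(A)$ is the largest eigenvalue of the symmetric part of $A^{-1}$ divided by the smallest real part of an eigenvalue of $A^{-1}$. We show that the constant $2$ cannot be increased. BB2 converges R-linearly whenever $\gamma(A)\le2$. For every $\gamma>2$ there is a UPD matrix with $\gamma(A)<\gamma$, of order depending on $\gamma$, for which BB2 diverges geometrically from suitable starting points. The same threshold is sharp for termination of the inner loop of SPALBB, even when the leading block of the saddle-point system is symmetric positive definite.

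## 1. Introduction

Our starting point is the saddle-point system

$$
\mathcal Az:=\begin{pmatrix}G&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}=:\ell, \tag{1.1}
$$

where $G$ is UPD, meaning that $G$ is real and $G+G^T$ is symmetric positive definite (SPD). See [2] for applications. Given $\omega>0$ and an SPD matrix $Q$, the inexact augmented Lagrangian algorithm of Huang, Dai, Orban and Saunders [9] moves from $z_k=(x_k,y_k)$ to an approximate solution of

$$
Mz=\ell_k,\qquad M=\begin{pmatrix}G&B\\-B^T&\omega Q\end{pmatrix},\qquad \ell_k=(f,\ \omega Qy_k+g). \tag{1.2}
$$

For a tolerance $\delta\in[0,1)$ and a norm $\|\cdot\|_*$, their accuracy requirement can be written as

$$
\|Mz-\ell_k\|_*\le\delta\|Mz_k-\ell_k\|_*. \tag{1.3}
$$

The matrix $M$ is UPD, and SPALBB uses BB2 [1] as its inner solver. For a UPD system $Az=b$ and starting points $z_{-1}\ne z_0$, BB2 is

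$$
z_{k+1}=z_k-\alpha_kr_k,\qquad r_k=Az_k-b,\qquad \alpha_k=\frac{(z_k-z_{k-1})^TA(z_k-z_{k-1})}{\|A(z_k-z_{k-1})\|^2}. \tag{1.4}
$$

For SPD matrices, Raydan [12] proved convergence of the BB method, Friedlander et al. [6] allowed general bounded delays, and Dai and Liao [4] obtained an R-linear rate. Yang and Yuan [14] recently determined the worst asymptotic rate. Periodic orbits have been used to rule out superlinear convergence on quadratics [11] and convergence on strongly convex nonquadratic functions [3]. For unsymmetric matrices, Dai, Liao and Li [5] analyze the first BB stepsize in two variables, and La Cruz and Raydan [10] safeguard a related iteration by a line search.

The closest result is in [9, section 3.3]. Let $A_h=\frac12(A+A^T)$ and $W=A_h^{-1}A^TA$. It is shown there that BB2 converges if

$$
\max_{\lambda\in\mathrm{sp}(A)}\frac{|\lambda|^2}{\operatorname{Re}\lambda}<2\lambda_{\min}(W). \tag{1.5}
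$$

The convergence theorem for SPALBB assumes the same inequality for $M$. With $C=A^{-1}$ we have $\lambda_{\min}(W)=1/\lambda_{\max}(C_h)$, so (1.5) says that $\gamma(A)<2$, where

$$
\gamma(A)=\frac{\lambda_{\max}(C_h)}{\min\{\operatorname{Re}\mu:\mu\in\mathrm{sp}(C)\}}. \tag{1.6}
$$

The authors of [9] regard this assumption as strong, and there are reasons to expect that $2$ could be replaced by a larger number. Their proof uses only the interval in which the stepsizes lie. Moreover, for SPD matrices $\gamma(A)$ is the condition number, and BB2 converges whatever its value.

We prove that $2$ is nevertheless the exact threshold:

> BB2 converges from all starting points for all UPD matrices with $\gamma(A)\le\gamma$, of all orders, if and only if $\gamma\le2$.

The difficulty is to obtain divergence just above $2$. There, an eigencomponent can grow only under stepsizes close to the largest possible value $\lambda_{\max}(C_h)$, yet consecutive BB2 steps of that size reduce the residual. Theorem 2.1 turns this observation into a proof that no family with bounded $\|C\|/\lambda_{\min}(C_h)$ can approach the threshold. We therefore prescribe an approximate periodic pattern of stepsizes, design eigenvalues and an inner product that reproduce it, and obtain an exact orbit from Brouwer's theorem.

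Prescribing both the eigenvalues and the behavior of an iteration is in the spirit of Greenbaum, Pták and Strakoš [8]. We also use two classical devices, the compressed shift on a model space [7] and wave packets for first-order differential operators [13].

Section 2 proves convergence for $\gamma(A)\le2$ and prepares a small divergent orbit. Section 3 develops the building blocks, which are assembled in section 4. Section 5 treats SPALBB, and section 6 concludes.

### Notation

For an operator $C$ on a finite-dimensional real or complex inner product space, $\mathrm{sp}(C)$ is its spectrum and $C_h=\frac12(C+C^*)$. Inequalities between Hermitian operators refer to quadratic forms. The *moments* of a vector $w$ are

$$
\Phi(C,w)=\big(\|w\|^2,\ \operatorname{Re}\langle Cw,w\rangle\big)\in\mathbb R^2 .
$$

For $p=(p^{(1)},p^{(2)})\in\mathbb R^2$, we call $p^{(1)}$ the *mass* and, if it is positive, $R(p)=p^{(2)}/p^{(1)}$ the *quotient*. We write $R(C,w)=R(\Phi(C,w))$. Moments add under orthogonal direct sums, and the quotient of a sum is the mass-weighted mean of the quotients. The letter $K$ denotes constants that may change between occurrences. The blocks of (1.1) do not appear in sections 2–4, where $f,g,x,y$ have local meanings.

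## 2. The BB2 method

Put $C=A^{-1}$ and $w_k=Ar_k$. Since $z_{k+1}-z_k$ is a multiple of $r_k$, iteration (1.4) becomes

$$
w_{k+1}=(I-\alpha_kC^{-1})w_k,\qquad \alpha_{k+1}=R(C,w_k). \tag{2.1}
$$

We call a solution of (2.1) an *orbit* of $C$, also in complex spaces. We often use the identity

$$
|1-\alpha/\mu|^2=1+\alpha(\alpha-2\operatorname{Re}\mu)/|\mu|^2. \tag{2.2}
$$

### 2.1. Convergence analysis when $\gamma(A)\le2$

The next proof multiplies powers of two norms. A different product Lyapunov function is used for SPD matrices in [15].

**Theorem 2.1.** *For every $\kappa\ge1$ there is $\nu>0$ with the following property. Suppose $A$ is UPD, $\|C\|\le\kappa\lambda_{\min}(C_h)$ and $\gamma(A)\le2+\nu$. Then BB2 converges R-linearly from all starting points. In particular, this holds for every UPD matrix with $\gamma(A)\le2$.*

*Proof.* We may assume that no residual vanishes. Scale $A$ so that $\lambda_{\max}(C_h)=1$. Then $\|A\|\le\kappa$, $\|C\|\le\kappa$ and $1/\kappa\le\alpha_k\le1$. Hence $\|r_k\|\le(1+\kappa)\|r_{k-1}\|$. Put $q=(1-1/(8\kappa^3))^{1/2}$. From

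$$
\|r_k\|^2=\|r_{k-1}\|^2-\alpha_{k-1}(2\alpha_k-\alpha_{k-1})\|Ar_{k-1}\|^2
$$

we get $\|r_k\|\le q\|r_{k-1}\|$ whenever $\alpha_k\ge3/4$.

Let $\nu\le1/4$. Every $\mu\in\mathrm{sp}(C)$ has $\operatorname{Re}\mu\ge1/(2+\nu)$, so $1/\mu$ lies in the disc with diameter $[0,2+\nu]$. Thus $|1-\alpha_k/\mu|\le1+\nu$. If $\alpha_k<3/4$, then $2\operatorname{Re}\mu-\alpha_k>1/8$, and (2.2) gives $|1-\alpha_k/\mu|\le q$. A diagonal scaling of the Schur form of $A$ yields a vector norm with

$$
\|I-\alpha A\|_\diamond\le\max_{\mu\in \mathrm{sp}(C)}|1-\alpha/\mu|+\nu\qquad(0\le\alpha\le1).
$$

For $t>0$ let $V_k=\|r_{k-1}\|^t\|r_k\|_\diamond$. The two cases for $\alpha_k$ give

$$
V_{k+1}\le\max\{q^t(1+2\nu),\ (1+\kappa)^t(q+\nu)\}\,V_k .
$$

Choose $t$ with $(1+\kappa)^tq<1$, and then $\nu$ so that the maximum is less than $1$. Both choices depend only on $\kappa$. The result follows from $\|r_k\|^{1+t}\le KV_k$. ∎

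### 2.2. An auxiliary divergent orbit

The construction needs one divergent orbit, with no restriction on $\gamma$.

**Lemma 2.2.** *Let $\alpha^*_k$ be the $4$-periodic sequence $21,20,6,2,\ldots$, starting at $k=0$. There are $\rho_*>1$, an operator $C_*$ with $(C_*)_h>0$ on a real inner product space of dimension $4$, and an orbit $(e_k,\alpha_k^*)$ of $C_*$ such that*

$$
e_{k+4}=-\rho_*e_k,\qquad R(C_*,C_*e_0)<21 .
$$

*Proof.* Let $e_0,\dots,e_3$ be the coordinate vectors, and set $e_{k+4}=-\rho_*e_k$. For $0\le j,k\le3$, define

$$
(C_*)_{jk}=\frac{\alpha_j^*}{1+\rho_*}\quad(j\ge k),\qquad (C_*)_{jk}=-\frac{\rho_*\alpha_j^*}{1+\rho_*}\quad(j<k).
$$

Then $C_*(e_k-e_{k+1})=\alpha_k^*e_k$, which is the first equation of (2.1). For the inner product $x^T\Gamma y$, the second equation is

$$
(\Gamma C_*)_{kk}=\alpha^*_{k+1}\Gamma_{kk}\qquad(0\le k\le3). \tag{2.3}
$$

First take $\rho_*=1$. We choose $\Gamma$ and compute $\Sigma=\Gamma C_*+C_*^T\Gamma$:

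$$
\Gamma=\begin{pmatrix}88&80&42&-90\\80&149&106&-74\\42&106&1586&-85\\-90&-74&-85&97\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}3520&2486&4486&-3783\\2486&1788&3206&-2675\\4486&3206&6344&-4817\\-3783&-2675&-4817&4074\end{pmatrix}.
$$

Comparing diagonals verifies (2.3). The leading principal minors are

$$
\Gamma:\ 88,\ 6712,\ 10105948,\ 25858052;\qquad \Sigma:\ 3520,\ 113564,\ 66173600,\ 523538244 .
$$

Hence both matrices are SPD. Also $R(C_*,C_*e_0)=5852972/487192<13$.

Now increase $\rho_*$ slightly, keep the off-diagonal entries of $\Gamma$, and solve (2.3) for the diagonal entries. They vary continuously because $\alpha^*_{k+1}\ne\alpha_k^*/2$. All the strict inequalities persist. ∎

This example is far from the threshold. For $\rho_*$ near $1$, $C_*$ has an eigenvalue in $(2,3)$, so $\gamma(C_*^{-1})>7$. Its role is to keep the stepsizes bounded below for as long as we wish, in the presence of other components with prescribed moments.

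**Lemma 2.3.** *There are $\vartheta>1$, $K$ and $\tau_0>0$ such that the following holds for all $0<\tau\le\tau_0$ and $N\ge1$. Suppose $\alpha_0\in[1,3]$, $p_k\in[0,9\vartheta^k]^2$ for $0\le k\le N$, and $p_0^{(2)}\ge1/2$. Then there is a vector $u_0$, continuous in these data and with $\|u_0\|\le K\tau^{-1/2}$, for which the recursion*

$$
u_{k+1}=\big(I-\alpha_k(\tau C_*)^{-1}\big)u_k,\qquad \alpha_{k+1}=R\big(\Phi(\tau C_*,u_k)+p_k\big) \tag{2.4}
$$

*gives $\tau\le\alpha_k\le22\tau$ for $1\le k\le N+1$.*

*Proof.* Put $p_k=0$ for $k>N$, $\varrho=\rho_*^{1/4}$, and

$$
c=\big(21-R(C_*,C_*e_0)\big)\|C_*e_0\|^2>0 .
$$

For $t\in[c/100,3c]$ and $k\ge0$, substitute $u_{k+1}=(t\tau^3)^{-1/2}\varrho^kx_k$ and $\alpha_{k+1}=\tau b_k$. The equations (2.4) with positive index become

$$
x_{k+1}=\varrho^{-1}(I-b_kC_*^{-1})x_k,\qquad
b_{k+1}=\frac{\langle C_*x_k,x_k\rangle+t\tau^2\varrho^{-2k}p^{(2)}_{k+1}}{\|x_k\|^2+t\tau^3\varrho^{-2k}p^{(1)}_{k+1}} . \tag{2.5}
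$$

For $\tau=0$ they have the $8$-periodic solution $(\varrho^{-k}e_k,\alpha_k^*)$. Let $J_k$ be the Jacobians along this solution. Choose $\vartheta\in(1,\varrho)$ so that $J=\vartheta^8J_7\cdots J_0$ has no eigenvalue of modulus $1$.

On sequences with norm $\|\xi\|=\sup_{k\ge0}\vartheta^k\|\xi_k\|$, the operator $\xi\mapsto(\xi_{k+1}-J_k\xi_k)_k$ has a bounded linear right inverse $\mathcal S$. Indeed, multiplying by $\vartheta^k$ and grouping eight steps gives a recursion with matrix $J$ and bounded forcing. We solve it by summing forward on the spectral subspace of $J$ inside the unit circle and backward on the one outside.

Let $\xi$ be the deviation from the periodic solution, and write (2.5) as $\xi_{k+1}-J_k\xi_k=\mathcal N(\xi)_k$. Since $\varrho^{-2k}\vartheta^k\le\vartheta^{-k}$, we have $\|\mathcal N(\xi)\|=O(\|\xi\|^2+\tau^2)$ near $\xi=0$. The Lipschitz constant of $\mathcal N$ is $O(\|\xi\|+\tau^2)$ in $\xi$ and $O(\tau^2)$ in $t$. These bounds are uniform in $N$ and the data. By the contraction principle, $\xi=\mathcal S\mathcal N(\xi)$ has a solution of norm $O(\tau^2)$. It is continuous in the data and $O(\tau^2)$-Lipschitz in $t$. In particular, $1\le b_k\le22$ for small $\tau$.

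It remains to satisfy (2.4) for $k=0$. Its first equation gives

$$
u_0=-(t\tau)^{-1/2}y/\alpha_0,\qquad y=(I-\tau C_*/\alpha_0)^{-1}C_*x_0 .
$$

Its second equation is then equivalent to

$$
t=\frac{b_0\|y\|^2-\langle C_*y,y\rangle}{\alpha_0^2\big(p_0^{(2)}-\tau b_0p_0^{(1)}\big)} .
$$

The numerator is $c+O(\tau)$, and the denominator is within $O(\tau)$ of $[1/2,81]$. For small $\tau$, the right-hand side maps $[c/100,3c]$ into itself with Lipschitz constant $O(\tau^2)$. Its fixed point is continuous in the data and gives the required $u_0$. ∎

## 3. Blocks with prescribed moments

Let $T$ and $N$ be positive integers, $L=TN$ and $\rho=1+1/N$. For positive stepsizes $\alpha=(\alpha_0,\dots,\alpha_{L-1})$, define

$$
P_k(\mu)=\prod_{i=0}^{k-1}(1-\alpha_i/\mu).
$$

**Definition 3.1.** Let $\chi$ be a monic polynomial whose zeros are some of the solutions of $P_L(\mu)=\rho$, each with its full multiplicity. A *block* $(C,w)$ for $\alpha$ consists of the space $\mathbb C[\mu]/(\chi)$ with any inner product, the operator $C$ of multiplication by $\mu$, and the vector $w=1$. A *system* for $\alpha$ is a finite orthogonal direct sum of blocks. We write $w_k=P_k(C)w$.

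Every system satisfies $P_L(C)=\rho I$. It therefore yields a divergent orbit as soon as

$$
R(C,w_k)=\alpha_{k+1}\quad(0\le k<L),\qquad\text{where }\alpha_L=\alpha_0. \tag{3.1}
$$

**Remark 3.2.** A system extends continuously to all nearby $\alpha$. Indeed, $\chi$ is coprime to its cofactor in the polynomial $\mu^L(P_L(\mu)-\rho)$, so it continues as a factor with continuous coefficients. We keep the Gram matrix of the monomial basis fixed.

### 3.1. Blocks that imitate a given matrix

The first type of block reproduces the moments of a matrix $F$ while having different eigenvalues.

**Lemma 3.3.** *Suppose $\Omega$ is an open disc containing $\mathrm{sp}(F)$ and a compact set $Z$, and $v$ ranges over a bounded set. There are $K$ and $q\in(0,1)$ such that, for every such $v$ and every monic $\chi$ of degree $d\ge1$ with zeros in $Z$, the space $\mathbb C[\mu]/(\chi)$ has an inner product with the following properties.*

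*(a) The field of values of $C$ lies within $Kq^d$ of the convex hull of $\overline\Omega$ and the field of values of $F$.*

*(b) For every $f$ holomorphic near $\overline\Omega$,*

$$
\|\Phi(C,f(C)w)-\Phi(F,f(F)v)\|\le Kq^d\max_{\overline\Omega}|f|^2 .
$$

*Proof.* Let $H^2$ be the Hardy space of $\Omega$, with norm $\|\cdot\|_2$ given by normalized arc length. Let $\mathcal B$ be the Blaschke product with the zeros of $\chi$. Fix a circle in $\Omega$ surrounding $\mathrm{sp}(F)$. By compactness, all Blaschke factors with a zero in $Z$ have modulus at most some $q^2<1$ on this circle. Cauchy's formula gives

$$
\|f(F)\|\le K\|f\|_2\quad(f\in H^2),\qquad \|\mathcal B(F)\|\le Kq^{2d}.
$$

Identify $\mathbb C[\mu]/(\chi)$ with $\mathcal K=H^2\ominus\mathcal BH^2$, and let $\Pi$ be the orthogonal projection onto $\mathcal K$. Then $Cg=\Pi(\mu g)$ and $f(C)w=\Pi f$. Since $f-\Pi f=\mathcal Bh$ with $\|h\|_2\le\|f\|_2$,

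$$
\|f(F)v-(\Pi f)(F)v\|\le Kq^{2d}\|f\|_2. \tag{3.2}
$$

Give $\mathcal K$ the inner product defined by $\|g\|^2=\|g(F)v\|^2+q^{2d}\|g\|_2^2$. Applying (3.2) to $\mu g$ yields

$$
\langle Cg,g\rangle=\langle Fg(F)v,g(F)v\rangle+q^{2d}\langle\mu g,g\rangle_2+O\big(q^{2d}\|g\|_2\|g(F)v\|\big).
$$

The error is $O(q^d\|g\|^2)$, and $\langle\mu g,g\rangle_2/\|g\|_2^2\in\overline\Omega$. This proves (a). Taking $g=\Pi f$ and using (3.2) again proves (b). ∎

### 3.2. Blocks with slowly varying mass

The second type of block has eigenvalues with large imaginary parts. We can prescribe how its mass varies over a period.

**Lemma 3.4.** *Fix $T$, $\underline\alpha\in(0,3)$, $\Lambda>0$, $\nu>0$, and a bounded measurable function $g$ on $[0,T]$ with integral zero. Let $g_k$ be the mean of $g$ on $[k/N,(k+1)/N]$. For $\alpha\in[\underline\alpha,3]^L$ put*

$$
s_k=\frac12\Big(\alpha_k-\frac{g_k}{\alpha_k}\Big),\qquad \bar s=\frac{\sum_k\alpha_k^2}{2\sum_k\alpha_k}.
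$$

*If $N$ is sufficiently large, every such $\alpha$ has a block with the following properties for $0\le k<L$.*

*(a) $|\operatorname{Re}\mu-\bar s|\le\nu$ for all $\mu\in\mathrm{sp}(C)$.*

*(b) $(\min_is_i-\nu)I\le C_h\le(\max_is_i+\nu)I$.*

*(c) $\big|\log\|w_k\|^2-\Lambda\int_0^{k/N}g\big|\le\nu$.*

*(d) $R(C,w_k)$ is within $\nu$ of the convex hull of $\{s_i:k-\nu N\le i<k\}$, with indices modulo $L$.*

*Proof.* All estimates below are uniform in $\alpha$ and $k$. Let $\mu=\mathrm i\sqrt{N/\Lambda}+\zeta$, with $\zeta$ in a bounded set. Then

$$
\log(1-\alpha_i/\mu)=\mathrm i\alpha_i\sqrt{\Lambda/N}+\frac\Lambda N\Big(\frac{\alpha_i^2}2-\alpha_i\zeta\Big)+O(N^{-3/2}).
$$

Summing over $i<k$ gives

$$
P_k(\mu)=b_ke^{-\zeta t_k}\big(1+O(N^{-1/2})\big),\qquad t_k=\frac\Lambda N\sum_{i<k}\alpha_i,\qquad |b_k|^2=\exp\Big(\frac\Lambda N\sum_{i<k}\alpha_i^2\Big), \tag{3.3}
$$

where $b_k$ does not depend on $\zeta$. Put $l=t_L\in[\Lambda T\underline\alpha,3\Lambda T]$. Then $b_L=e^{\bar sl+\mathrm i\psi}$ for some $\psi\in[0,2\pi)$. By Rouché's theorem, for each fixed integer $j$ the equation $P_L=\rho$ has a simple solution

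$$
\mu_j=\mathrm i\sqrt{N/\Lambda}+\bar s+\mathrm i(\psi+2\pi j)/l+o(1). \tag{3.4}
$$

Let $s(t)$ be the $l$-periodic function equal to $s_k$ on $[t_k,t_{k+1})$, and let $\phi(t)=2\int_0^t(\bar s-s)$. Then

$$
\phi(t_k)=2\bar st_k-\frac\Lambda N\sum_{i<k}(\alpha_i^2-g_i). \tag{3.5}
$$

In particular $\phi(l)=0$. Thus $\phi$ is periodic, uniformly bounded and uniformly Lipschitz.

Fix a small $\nu'>0$ and a $1$-periodic trigonometric polynomial $f_*$ with $\int_0^1|f_*|^2=1$ and $\int_{-\nu'}^0|f_*|^2\ge1-\nu'$. Let $w(t)=l^{-1/2}f_*(t/l)$. On the span of the exponentials $e^{2\pi\mathrm ijt/l}$ occurring in $w$, define

$$
\|f\|^2=\int_0^l|f|^2e^\phi,\qquad Ce^{2\pi\mathrm ijt/l}=\mu_je^{2\pi\mathrm ijt/l}.
$$

The vector $w$ is cyclic for $C$, so this is a block. Property (a) follows from (3.4).

Also by (3.4), $C$ equals $\bar s+d/dt$ plus an imaginary scalar plus an operator of norm $o(1)$. Integration by parts gives

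$$
\operatorname{Re}\langle Cf,f\rangle=\int_0^ls|f|^2e^\phi+o(1)\|f\|^2, \tag{3.6}
$$

which proves (b).

Finally, (3.3) shows that

$$
w_k=b_ke^{-(\bar s+\mathrm i\psi/l)t_k}\,w(\cdot-t_k)+o(1),
$$

while (3.5) gives $|b_k|^2e^{-2\bar st_k+\phi(t_k)}=\exp(\Lambda\int_0^{k/N}g)$. All but a fraction $O(\nu')+o(1)$ of the mass of $w_k$ lies in $[t_k-\nu'l,t_k]$. On this interval $\phi=\phi(t_k)+O(\nu')$, and $s$ takes almost everywhere the values $s_i$ with $0<k-i\le3T\nu'N/\underline\alpha+1$. Together with (3.6), this proves (c) and (d) if we choose $\nu'$ small and then $N$ large. ∎

If $g=-\sigma^2$, then $s_k\approx\frac12(\alpha_k+\sigma^2/\alpha_k)$. This is Newton's iteration for the square root of $\sigma^2$, so a block with decreasing mass draws the stepsize toward $\sigma$. Each block must also regain its mass. The next lemma arranges that, outside one short interval, it does so only while it is negligible relative to the other blocks.

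**Lemma 3.5.** *Suppose $\sigma$ is positive and continuous on $[0,T]$, and $\eta>0$. On the circle $\mathbb R/T\mathbb Z$ there are finitely many closed arcs $I_j$ and positive Lipschitz functions $n_j$, and there are numbers $\Lambda_j,\nu_0>0$, with the following properties. If $g_j=\sigma^2/2$ on $I_j$ and $g_j=-\sigma^2$ elsewhere, then*

$$
\int_0^Tg_j=0,\qquad n_j(\theta)=n_j(0)\exp\Big(\Lambda_j\int_0^\theta g_j\Big).
$$

*The sum $n=\sum_jn_j$ satisfies $n(0)=1$ and*

$$
\sum_{j:\ \operatorname{dist}(\theta,I_j)\le\nu_0}n_j(\theta)<\frac\eta4\,n(\theta)\qquad\text{for }\theta\notin(\tfrac14,\tfrac12). \tag{3.7}
$$

*Proof.* Use the coordinate $y=c\int_{3/8}^\theta\sigma^2$ modulo $3$, where $c=3/\int_0^T\sigma^2$. Put $y_j=2(3/4)^j$. Choose $m$ so that $[-y_m,y_m]$ lies in the image of $(\frac14,\frac12)$. For $0\le j\le m$ define

$$
h_j(y)=\begin{cases}y/2,&0\le y\le y_j,\\ 3y_j/2-y,&y_j\le y\le y_j+1,\\ (y-3)/2,&y_j+1\le y\le3.\end{cases}
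$$

These functions are continuous on the circle, with $h_j\le1$ and $h_0\ge0$. Let $I_j$ be the complement of the arc $y_j<y<y_j+1$. For $\Lambda>1$, put $n_j=\exp(\Lambda^{j+1}h_j)$ and $\Lambda_j=c\Lambda^{j+1}$. The two identities in the lemma follow.

Suppose $\theta\in I_j$ and $\theta\notin(\frac14,\frac12)$, so that $y_m<y<3-y_m$. If $y\ge y_j+1$, then $n_j/n_0\le e^{-\Lambda y_m/2}$. If $y\le y_j$, then $j<m$ and

$$
h_{j+1}(y)=\min\{y/2,\ 9y_j/8-y\}\ge y_m/8 .
$$

Hence $n_j/n_{j+1}\le\exp(\Lambda^{j+1}(1-\Lambda y_m/8))$. Both bounds tend to zero as $\Lambda\to\infty$. For large $\Lambda$, (3.7) therefore holds with $\nu_0=0$. By compactness it holds for some $\nu_0>0$. Finally, divide all the $n_j$ by $n(0)$. ∎

## 4. Divergence analysis above the threshold

Fix $0<\varepsilon\le1/10$. We call a system *admissible* if

$$
0<C_h<(2+9\varepsilon)I,\qquad \operatorname{Re}\mu>1-2\varepsilon\quad\text{for all }\mu\in\mathrm{sp}(C). \tag{4.1}
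$$

Our goal is an admissible system satisfying (3.1).

One period will run as follows. For $N$ steps, a scaled copy of the orbit in Lemma 2.2 determines the stepsizes. This covers the exceptional interval of Lemma 3.5. The copy is then damped by short steps, and the blocks of section 3.2 take control. They raise the stepsize to just above $2$ and hold it there for most of the period. The copy has eigenvalues that violate (4.1), so we replace it by a block from Lemma 3.3 with eigenvalues near $1$.

### 4.1. Choice of parameters

Put $a=2+8\varepsilon$ and $\eta=\varepsilon/6$. Then

$$
2+7\varepsilon\le(1-2\eta)a<(1+2\eta)a\le2+9\varepsilon<3 .
$$

Let $h=\lambda_{\min}((C_*^{-1})_h)>0$. Choose $\mu_*\in\mathbb C$ with $|\mu_*|=1/\|C_*^{-1}\|$ and with real part $\beta_*$ satisfying

$$
0<\beta_*\le\min\{1,\ \lambda_{\min}((C_*)_h),\ h|\mu_*|^2/2\}.
$$

For every $b>0$,

$$
\|I-bC_*^{-1}\|^2\le1-2bh+b^2/|\mu_*|^2\le|1-b/\mu_*|^2-bh. \tag{4.2}
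$$

Complexify $C_*$, and put $F=\tau(C_*\oplus\mu_*)$ and $\beta=\tau\beta_*$, so that $F_h\ge\beta I$. Let $\Omega$ be the open disc with diameter $(3\beta/4,\,1+3\varepsilon)$, and let $Z=\{\mu:|\mu-1|\le2\varepsilon\}$. Fix $\tau\le\min\{\tau_0,1/22\}$ so small that

$$
\mathrm{sp}(F)\cup Z\subset\Omega,\qquad \|F\|\le\tfrac12,\qquad \|\tau C_*u_0\|^2\le\eta/100 \tag{4.3}
$$

for every $u_0$ supplied by Lemma 2.3. The inclusion is possible because the eigenvalues of $F$ have real part at least $\tau\beta_*$ and modulus $O(\tau)$. The last inequality is possible because $\|u_0\|\le K\tau^{-1/2}$.

Put $E=1+4/\beta$. By (2.2), there is $q<1$ such that, for all $\mu\in\overline\Omega$,

$$
\begin{aligned}
|1-\alpha/\mu|&\le E&&\text{if }0\le\alpha\le3,\\
|1-\alpha/\mu|&\le q&&\text{if }|\alpha-\beta|\le2\eta\beta,\\
|1-\alpha/\mu|&\ge\sqrt{1+\varepsilon}&&\text{if }\alpha\ge2+7\varepsilon.
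\end{aligned} \tag{4.4}
$$

Increase $q<1$ so that it also serves in Lemma 3.3 for $\Omega$, $F$ and $Z$, and so that, by (4.2),

$$
\|I-\alpha(\tau C_*)^{-1}\|\le q\,|1-\alpha/(\tau\mu_*)|\qquad(\beta/2\le\alpha\le3). \tag{4.5}
$$

Choose positive integers $\theta_0\ge2$, $\Delta$, $\theta_2$ and $T$, in that order. With $\theta_1=\theta_0+1$ and $\theta_3=\theta_2+\Delta$, we require

$$
E^2q^{\theta_0}<1,\qquad E^{2\theta_1}q^{\varepsilon\Delta/3}<1,\qquad E^{\theta_1+\Delta}q^{\theta_2-\theta_1}<1, \tag{4.6}
$$

$$
(\varepsilon/7)^{\theta_3}(1+\varepsilon)^{(T-\theta_3)/2}>2,\qquad (2+7\varepsilon)(1-\theta_3/T)>2. \tag{4.7}
$$

The target stepsize $\sigma$ equals $\beta$ on $[0,\theta_2]$, equals $a$ on $[\theta_3,T]$, and is linear in between. The upper bound $U\ge\sigma$ equals $a$ on $[0,\theta_0]$, equals $\sigma$ on $[\theta_1,T]$, and is linear in between. Since $U(0)=U(T)$, the function $U$ is Lipschitz on the circle. Apply Lemma 3.5 to $\sigma$ and $\eta$.

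None of these choices depends on $N$. Write $\sigma_k=\sigma(k/N)$ and $U_k=U(k/N)$. Let $\mathcal D$ be the set of all $p=(p_0,\dots,p_{L-1})\in(\mathbb R^2)^L$ with

$$
\tfrac12n(k/N)\le p_k^{(1)}\le2n(k/N),\qquad \underline s_k\le R(p_k)\le(1+\eta)U_k, \tag{4.8}
$$

where $\underline s_0=1$, $\underline s_k=0$ for $1\le k\le N$, and $\underline s_k=(1-\eta)\sigma_k$ for $k>N$. This set is nonempty, compact and convex. Below, $o(1)$ refers to $N\to\infty$ and is uniform in $k$ and $p\in\mathcal D$.

### 4.2. From moments to stepsizes

Given $p\in\mathcal D$, set $\alpha_0=R(p_{L-1})$. Since $\log n$ is Lipschitz and $n(0)=1$, we have $n(k/N)\le\vartheta^k$ for large $N$. Thus Lemma 2.3 applies and supplies $u_0$. Put $v_0=(u_0,E^{-2N})$, and define recursively

$$
v_k=(u_k,\hat u_k)=P_k(F)v_0,\qquad \alpha_{k+1}=R(c_k+p_k), \tag{4.9}
$$

where

$$
c_k=\begin{cases}\Phi(\tau C_*,u_k),&0\le k\le N,\\ \Phi(F,v_k),&N<k<\theta_3N,\\ 0,&\theta_3N\le k<L.\end{cases}
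$$

The stepsizes $\alpha=\alpha(p)$ and the pairs $c_k$ are continuous in $p$, and $\alpha_L=\alpha_0$.

**Lemma 4.1.** *For sufficiently large $N$ and every $p\in\mathcal D$,*

$$
(1-2\eta)\sigma_k\le\alpha_k\le(1+2\eta)U_k\qquad(0\le k<L), \tag{4.10}
$$

$$
\max_{\overline\Omega}|P_k|\le E^{\theta_1N}\qquad(0\le k\le\theta_3N). \tag{4.11}
$$

*Proof.* Lemma 2.3 gives $\alpha_k\in[\beta,1]$ for $1\le k\le N+1$. For $k>N$, the stepsize $\alpha_{k+1}$ is a weighted mean of $R(p_k)$ and a number in $[\beta,1]$. Hence all stepsizes lie in $[(1-\eta)\beta,(1+\eta)a]$. This proves (4.10) for $k\le\theta_0N$.

By (4.5) and (4.6),

$$
\|u_k\|/|\hat u_k|\le Kq^kE^{2N}=o(1)\qquad(k\ge\theta_0N).
$$

Thus $R(F,v_k)=\beta+o(1)$ for these $k$. With (4.8) and the continuity of $U$, this proves (4.10) for $k\le\theta_2N$.

In particular, $|\alpha_k-\beta|\le2\eta\beta$ for $\theta_1N\le k\le\theta_2N$. Now (4.4) gives (4.11) for $k\le\theta_2N$, and (4.6) gives

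$$
\max_{\overline\Omega}|P_k|\le\big(E^{\theta_1+\Delta}q^{\theta_2-\theta_1}\big)^N=o(1)\qquad(\theta_2N\le k\le\theta_3N).
$$

This completes (4.11). By Cauchy's formula, $c_k=o(1)$ for all $k\ge\theta_2N$. The masses $p_k^{(1)}$ are bounded away from zero, so $\alpha_{k+1}=R(p_k)+o(1)$ for these $k$. The rest of (4.10) follows. ∎

### 4.3. From stepsizes to moments

For a system $(C,w)$ for $\alpha(p)$, define its *output* $p^+$ by

$$
p_k^+=\Phi(C,w_k)-c_k\qquad(0\le k<L). \tag{4.12}
$$

**Lemma 4.2.** *For sufficiently large $N$ and every $p\in\mathcal D$, there is an admissible system for $\alpha(p)$ whose output satisfies all the inequalities (4.8) strictly.*

*Proof.* *Step 1: solutions of $P_L=\rho$ near $1$.* For every real $t$, the mean of $\log|r-t|$ over $r\in[\varepsilon,2\varepsilon]$ is at least $\log(\varepsilon/(2e))$. Hence some $r\in[\varepsilon,2\varepsilon]$ satisfies

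$$
\prod_{k<\theta_3N}\big|r-|\alpha_k-1|\big|\ge\big(\varepsilon/(2e)\big)^{\theta_3N}.
$$

On the circle $|\mu-1|=r$ we have $|\mu-\alpha_k|\ge|r-|\alpha_k-1||$ and $2e|\mu|<7$. The stepsizes with $k\ge\theta_3N$ are at least $2+7\varepsilon$. By (4.4) and (4.7), $|P_L|>2\ge\rho$ on this circle.

By Rouché's theorem, the number $d$ of solutions of $P_L=\rho$ inside the circle equals the number of stepsizes inside it, counting multiplicities. The interval on which $|\sigma-1|\le\varepsilon/2$ has length $\varepsilon\Delta/(a-\beta)>\varepsilon\Delta/3$. On it, (4.10) gives $|\alpha_k-1|<\varepsilon$. Hence $d\ge\varepsilon\Delta N/3$ for large $N$.

*Step 2: the block that imitates $F$.* Apply Lemma 3.3 with these $d$ solutions and $v=v_0$. Call the block $(\widetilde C,\tilde w)$. Its spectrum lies in $|\mu-1|<2\varepsilon$, and

$$
(3\beta/4-o(1))I\le\widetilde C_h\le(1+3\varepsilon+o(1))I .
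$$

It is therefore admissible. Let $\tilde p_k=\Phi(\widetilde C,\tilde w_k)-c_k$.

For $k<\theta_3N$, use Lemma 3.3(b) with $f=P_k$. By (4.11) and (4.6), the error is at most $Kq^dE^{2\theta_1N}=o(1)$. Since also $|\hat u_k|\le E^{-N}$ for $k\le N$,

$$
\tilde p_k=o(1)\qquad(k<\theta_3N). \tag{4.13}
$$

For $k\ge\theta_3N$, the identity $P_L(\widetilde C)=\rho I$ gives $\tilde w_k=f_k(\widetilde C)\tilde w$, where

$$
f_k(\mu)=\rho\prod_{i=k}^{L-1}\frac\mu{\mu-\alpha_i}.
$$

This function is holomorphic near $\overline\Omega$, and $|f_k|\le2$ on $\overline\Omega$ by (4.4). Since $\|F\|\le1/2$ and $\|(F-\alpha_iI)^{-1}\|\le2/3$, we have $\|f_k(F)v_0\|\le4\cdot3^{k-L}\|Fv_0\|$. Moreover $9^{k-L}\le n(k/N)$ for large $N$, because $\log n$ is Lipschitz and $n(T)=1$. Lemma 3.3(b), (4.3) and the bounds on $\widetilde C_h$ now yield

$$
0<\tilde p_k^{(1)}\le\tfrac\eta4\,n(k/N),\qquad 0\le R(\tilde p_k)\le2\qquad(k\ge\theta_3N). \tag{4.14}
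$$

*Step 3: the blocks with slowly varying mass.* For each $j$, apply Lemma 3.4 with $g_j$, $\Lambda_j$, $\underline\alpha=\beta/2$ and a tolerance $\nu<\min\{1,\nu_0\}$. Multiply the inner product by $n_j(0)$. We take $\nu$ small and then $N$ large. Let $s_{j,k}$ denote the numbers $s_k$ of that lemma.

The means of $g_j$ lie in $[-\sigma_k^2-o(1),\ \sigma_k^2/2+o(1)]$. Since $\alpha_k\ge0.9\sigma_k$, we have $\frac12(\alpha_k-\sigma_k^2/(2\alpha_k))\ge0.17\sigma_k$. The convex function $\frac12(\alpha+\sigma_k^2/\alpha)$ is at most $(1+3\eta^2)U_k$ at both ends of the interval (4.10). Hence

$$
\beta/6\le s_{j,k}\le(1+\eta/4)U_k. \tag{4.15}
$$

Since $\sigma$ is nondecreasing, the arithmetic-geometric mean inequality gives

$$
s_{j,k}\ge\sigma_k\qquad\text{if }[k/N,(k+1)/N]\cap I_j=\varnothing. \tag{4.16}
$$

By the Cauchy-Schwarz inequality and (4.7), $\bar s\ge\frac1{2L}\sum_k\alpha_k>1$. Parts (a) and (b) of Lemma 3.4 thus show that these blocks are admissible.

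Let $\Psi_k$ be the sum of their moments at index $k$. Part (c) gives

$$
e^{-\nu}\le\Psi_k^{(1)}/n(k/N)\le e^\nu .
$$

Part (d), (4.15) and the Lipschitz continuity of $U$ on the circle give

$$
\beta/7\le R(\Psi_k)\le(1+\eta/2)U_k. \tag{4.17}
$$

Suppose $k>N$. By (3.7), the blocks with $\operatorname{dist}(k/N,I_j)\le\nu_0$ carry at most a fraction $e^{2\nu}\eta/4$ of the mass. By part (d) and (4.16), each of the others has quotient at least $\sigma_k-O(\nu)$. The same argument applies to $k=0$, where the indices in part (d) lie at the end of the period and $\sigma=a$. Therefore

$$
R(\Psi_k)\ge(1-\eta/2)\sigma_k\quad(k>N),\qquad R(\Psi_0)\ge(1-\eta/2)a. \tag{4.18}
$$

*Step 4: the output.* The direct sum of the blocks from Steps 2 and 3 is admissible and has output $p_k^+=\Psi_k+\tilde p_k$. For $k<\theta_3N$, the strict inequalities follow from (4.13), (4.17), (4.18) and the bounds on $\Psi_k^{(1)}$.

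For $k\ge\theta_3N$ we have $\sigma_k=U_k=a>2$. By (4.14), adding $\tilde p_k$ increases the mass by a factor of at most $1+\eta/3$ and preserves the upper bound in (4.17). Finally,

$$
R(p_k^+)\ge\frac{1-\eta/2}{1+\eta/3}\,a>(1-\eta)a .
$$

This proves the lemma. ∎

### 4.4. The divergence theorem

**Theorem 4.3.** *For every $\gamma>2$ there are a UPD matrix $A$ with $\gamma(A)<\gamma$, an integer $L$ and a number $\rho>1$ with the following property. For every right-hand side $b$, there are starting points from which BB2 generates nonzero residuals satisfying*

$$
r_{k+L}=\rho r_k,\qquad \alpha_{k+L}=\alpha_k\qquad(k\ge0).
$$

*In particular, the constant $2$ in (1.5) cannot be replaced by any larger number.*

*Proof.* Choose $\varepsilon\le1/10$ with $(2+9\varepsilon)/(1-2\varepsilon)\le\gamma$, and fix $N$ as in Lemma 4.2. By Remark 3.2, the system supplied at a point of $\mathcal D$ extends continuously to a relative neighborhood of that point. If the neighborhood is small, the system remains admissible and its output remains in $\mathcal D$. Choose finitely many such neighborhoods covering $\mathcal D$ and a subordinate continuous partition of unity $\{\varphi_i\}$.

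For $p\in\mathcal D$, form the direct sum of the local systems with $\varphi_i(p)>0$, multiplying the $i$th inner product by $\varphi_i(p)$. This is an admissible system for $\alpha(p)$. Since $\sum_i\varphi_i=1$, its output is the convex combination of the local outputs with weights $\varphi_i(p)$. We obtain a continuous map $p\mapsto p^+$ from $\mathcal D$ into itself.

By Brouwer's theorem this map has a fixed point. There, (4.12) and (4.9) give

$$
R(C,w_k)=R(c_k+p_k)=\alpha_{k+1}\qquad(0\le k<L),
$$

which is (3.1). The relations $w_{k+L}=\rho w_k$ and $\alpha_{k+L}=\alpha_k$ extend this to an orbit indexed by all integers.

Regard the space as a real space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$, and choose an orthonormal basis. Then $C$ becomes a real matrix whose eigenvalues are the former ones and their conjugates. Both (4.1) and (2.1) are preserved. Hence $A=C^{-1}$ is UPD and $\gamma(A)<\gamma$. Put $r_k=Cw_k$ and $z_k=C(b+r_k)$ for $k\ge-1$. Then $z_{k+1}-z_k=-\alpha_kr_k$, and (1.4) holds. ∎

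**Remark 4.4.** By Theorem 2.1, $\|C\|/\lambda_{\min}(C_h)$ must tend to infinity along any sequence of divergent examples with $\gamma(A)\to2$. Some ill-conditioning is thus unavoidable in Theorem 4.3.

## 5. Augmented Lagrangian BB algorithm

If $\gamma(M)\le2$ and $\delta>0$, Theorem 2.1 shows that every inner loop of SPALBB meets (1.3) after finitely many steps. The block structure of $M$ does not allow a larger constant, even for symmetric $G$.

**Theorem 5.1.** *Suppose $\gamma>2$ and $\omega>0$. There are SPD matrices $G$ and $Q$ and a nonsingular square matrix $B$ such that $\gamma(M)<\gamma$ and the following holds. For every right-hand side $\ell$ and every norm $\|\cdot\|_*$, there are starting points for which the first inner loop of SPALBB generates unbounded iterates and never meets (1.3), for any $\delta\in[0,1)$.*

*Proof.* Take $A$ and the orbit from the proof of Theorem 4.3. Let $A_s=\frac12(A-A^T)$. For $0<t<\lambda_{\min}(A_h)$ define

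$$
G=A_h+tI,\qquad Q=(A_h-tI)/\omega,\qquad B=A_s-tI .
$$

Then $G$ and $Q$ are SPD. Since $A_s$ is skew-symmetric, $B$ is nonsingular, and hence so is $\mathcal A$. Direct multiplication gives

$$
M=V\begin{pmatrix}A&2tI\\0&A^T\end{pmatrix}V,\qquad V=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}.
$$

As $V$ is symmetric and orthogonal, $\gamma(M)\to\gamma(A)$ when $t\to0$. Fix $t$ with $\gamma(M)<\gamma$.

We have $M(r,r)=(Ar,Ar)$ for every $r$. Therefore $\hat r_k=(r_k,r_k)$ is a sequence of BB2 residuals for $M$, with the same stepsizes. Since $\|\hat r_k\|_*\to\infty$, we may shift the index so that $\|\hat r_k\|_*\ge\|\hat r_0\|_*$ for all $k\ge0$. Set

$$
z_0=\mathcal A^{-1}(\ell+\hat r_0),\qquad z_{-1}=z_0+\alpha_{-1}\hat r_{-1}.
$$

Then $Mz_0-\ell_0=\mathcal Az_0-\ell=\hat r_0$, and the first stepsize is $\alpha_0$. The inner residuals are the vectors $\hat r_k$, none of which satisfies (1.3). ∎

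## 6. Conclusions

The condition $\gamma(A)<2$ of [9] can be relaxed to $\gamma(A)\le2$, with R-linear convergence, and no larger constant is valid for all UPD matrices. The same constant is optimal for termination of the inner loop of SPALBB. A convergence theorem that covers larger values of $\gamma(M)$ must therefore use further information about the matrix or the starting points, or must modify the stepsize.

The matrices in Theorem 4.3 come from a fixed-point argument, and divergence is proved for particular starting points. We have not determined the best constant for matrices of a fixed order, or the best constant for convergence from almost every starting point.

## References

[1] J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.*, 8:141–148, 1988.

[2] M. Benzi, G. H. Golub, and J. Liesen. Numerical solution of saddle point problems. *Acta Numerica*, 14:1–137, 2005.

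[3] O. Burdakov, Y.-H. Dai, and N. Huang. Stabilized Barzilai-Borwein method. *J. Comput. Math.*, 37:916–936, 2019.

[4] Y.-H. Dai and L.-Z. Liao. R-linear convergence of the Barzilai and Borwein gradient method. *IMA J. Numer. Anal.*, 22:1–10, 2002.

[5] Y.-H. Dai, L.-Z. Liao, and D. Li. An analysis of the Barzilai and Borwein gradient method for unsymmetric linear equations. In *Optimization and Control with Applications*, pages 183–211. Springer, 2005.

[6] A. Friedlander, J. M. Martínez, B. Molina, and M. Raydan. Gradient method with retards and generalizations. *SIAM J. Numer. Anal.*, 36:275–289, 1999.

[7] S. R. Garcia, J. Mashreghi, and W. T. Ross. *Introduction to Model Spaces and their Operators*. Cambridge University Press, 2016.

[8] A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 17:465–469, 1996.

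[9] N. Huang, Y.-H. Dai, D. Orban, and M. A. Saunders. An inexact augmented Lagrangian algorithm for unsymmetric saddle-point systems. Cahier du GERAD G-2024-30, arXiv:2404.14636, 2024.

[10] W. La Cruz and M. Raydan. Residual iterative schemes for large-scale nonsymmetric positive definite linear systems. *Comput. Appl. Math.*, 27:151–173, 2008.

[11] D. Li, X. Jiang, and M. Hong. Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.

[12] M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. *IMA J. Numer. Anal.*, 13:321–326, 1993.

[13] L. N. Trefethen and M. Embree. *Spectra and Pseudospectra*. Princeton University Press, 2005.

[14] S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026.

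[15] S. Yang and Y.-X. Yuan. Lyapunov functions and R-linear convergence for quadratic Barzilai–Borwein dynamics. arXiv:2609.12084, 2026.
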